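# Soft Seeds, Hard Prototypes: Teaching Any $n$-Vertex Concept With $\tilde O(n^2)$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest neighbor classifier can reproduce any polygonal partition of the plane exactly, provided that a teacher designs its training set. How many examples this takes in the worst case has been open since the early 1990s. The best known bound for a partition with $n$ vertices is Bishop's $O(n^{5/2})$. We prove that $O(n^2\log^2 n)$ hard-label examples always suffice. We also prove that $\Omega(n^2)$ examples can be necessary, even with arbitrary soft labels and any fixed number of neighbors. The worst-case exponent is therefore exactly two. The construction shares the cost of each chain of prototypes fractionally among the edges that it crosses, and then rounds these shares. It also lowers the best known bound for conforming Delaunay triangulations from $O(n^{5/2})$ to $O(n^2\log^2 n)$.

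## Introduction

An instance-based classifier pays for every example it stores, so it is natural to ask how few examples can encode a given decision landscape. Salzberg et al. (1995) studied this question through a helpful teacher, who knows a polygonal concept and may place labeled prototypes anywhere. The goal is for the nearest neighbor rule (1NN) to reproduce the concept exactly.

One straight boundary is easy to teach, since two prototypes that mirror each other across it will do. Many nearby boundaries behave like a hall of mirrors. A prototype placed for one edge disturbs the next edge and must be mirrored there too, and the resulting chain of images can spiral through the concept many times. It took until Bishop (2016) to obtain a polynomial bound, namely $O(n^{5/2})$. Whether the exponent can be lowered to two has remained open.

Our construction resembles an idea from 'less than one'-shot learning (Sucholutsky and Schonlau 2021). There, a class does not need a prototype of its own, because it can hold a fractional share of prototypes that also serve other classes. Here, the sharing is among edges. Chains of prototypes grow from *seeds*, and each edge holds a soft distribution of seeds with total mass $O(\log^2 n)$. An extra chain is paid for jointly by all the edges that it crosses. Our main geometric result says that these shares always suffice: a spiral can either be merged into a neighboring chain or closed into a ring. We then round the shares to actual seeds. The softness is used only in the accounting, and the final labels are hard.

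This gives $O(n^2\log^2 n)$ prototypes, whatever the angles and edge lengths. We show that soft labels cannot push the count below $\Omega(n^2)$ for any fixed number of neighbors. These results settle the exponent, but they leave a gap of $\log^2 n$ between the two bounds.

The next section reviews earlier work. The section after it develops the construction and ends with a case study that gives the lower bound. We then conclude, and give all proofs in the appendix.

## Related Work

The teaching problem is due to Salzberg et al. (1995). Heath and Kasif (1993) phrased it as finding a small *Voronoi cover*, a point set whose Voronoi diagram contains a given tessellation, and proved that finding a smallest one is NP-hard. We study its worst-case size.

The problem is closely tied to mesh generation. Edelsbrunner and Tan (1993) gave a cubic upper bound and a quadratic lower bound for conforming Delaunay triangulations. Bishop (2016) obtained $O(n^{5/2})$ for those triangulations, for nonobtuse triangulations, and for Voronoi covers. His paper is the closest to ours, and we borrow its basic moves: the reduction to empty diametral disks, the propagation of points along arcs determined by incircles, and the bending of paths so that they merge or close. He spends about $\sqrt n$ extra paths on each of $O(n)$ regions where paths return. We replace that accounting with a seed density, a bound on the drift of returning paths, and a rounding argument. The rounding is a Vitali-type greedy selection, and the mass bound is a standard small-to-large count. We prove all the geometric lemmas that we use.

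Prototype counts have also been studied for Boolean functions (Hajnal, Liu, and Turán 2020; DiCicco, Podolskii, and Reichman 2024; Anthony 2026). In that setting only finitely many inputs must be classified, so boundaries need not be matched exactly. Sucholutsky and Schonlau (2021) showed that soft labels can separate concentric circles with a constant number of prototypes, where their hard-label construction uses quadratically many. Our case study shows that no such saving holds for all polygonal concepts.

## Teaching With Soft Seeds

### Definitions

**Definition 1.** A **polygonal concept** of size $n$ is a plane graph $\Gamma$ with $n$ vertices and straight edges, together with a class for each face.

**Definition 2.** A **prototype** is a location $X\in\mathbb R^2$ with a real label vector $Y$ indexed by the classes. The label is **hard** if it is a standard basis vector. The **SLaPkNN** rule of Sucholutsky and Schonlau scores a point $x$ by summing $Y/|x-X|$ over its $k$ nearest prototypes. We break distance ties by index. A list of at least $k$ prototypes **teaches** a concept if the correct class has the strictly highest score at every point that is neither on $\Gamma$ nor a prototype location.

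Ordinary 1NN is the case of hard labels and $k=1$.

For the upper bound, enclose $\Gamma$ in a large triangle and add edges until every bounded face is a triangle. The result has $N=n+3$ vertices and $E\le 3N$ edges. Put $M=2E$.

**Definition 3.** The incircle of each triangle touches it at three **contact points**. The two segments from a vertex $v$ of the triangle to the adjacent contact points have the same length $c$. They form a **corner** with center $v$. For $0<r<c$, the arc in the triangle with center $v$ and radius $r$ that joins these segments is a **step**. An **orbit** is a chain of steps, each starting where the previous one ended and continuing on the other side of the edge.

An orbit is a $C^1$ curve that crosses edges perpendicularly. It extends uniquely in both directions. It stops only at the outer boundary, or when it would enter a triangle at a contact point of that triangle.

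**Definition 4.** Let $S$ be a finite set of points on the edges that contains all vertices and contact points. It cuts the edges into **pieces**. Consider a step of radius $r$ and angle $\theta$ from $x\in S$ to a point $y$. The step is **settled** if $y\in S$, or if

$$\delta\cdot\min(g,r)\le r^2\theta^2/5, \tag{1}$$

where $g$ is the length of the piece containing $y$ and $\delta$ is the distance from $y$ to the nearer end of that piece. The set $S$ is **settled** if every step leaving a point of $S$ is settled.

Adding points to $S$ never unsettles a step.

**Definition 5.** A **loop** is an orbit with crossing points $x_0,\dots,x_m$ in which $x_0$ and $x_m$ cross the same edge in the same direction, and no other two points do. Thus $m\le M$. Let step $i$, from $x_{i-1}$ to $x_i$, have radius $r_i$, angle $\theta_i\in(0,\pi)$ and length $\ell_i=r_i\theta_i$. The **drift** of the loop is $d=|x_m-x_0|$, and we write

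$$\Sigma=\sum_i\ell_i^2,\qquad F=\sum_i\ell_i\theta_i .$$

Let $\nu_i$ be the left unit normal of the loop at $x_i$, and put $x_i(u)=x_i+u\nu_i$. This shift changes each radius by $\pm u$. We write $I$ for the open interval of $u$ in which every shifted radius lies strictly between $0$ and the length $c$ of its corner. For $u\in I$, the points $x_i(u)$ form an orbit through the same corners.

### From Settled Sets to Prototypes

Condition (1) says how far a chain of points may be bent away from an exact orbit without disturbing its neighbors.

**Lemma 1 (Empty Disks).** *If $S$ is settled, then the closed disk having any piece as its diameter contains no point of $S$ except the two ends of that piece.*

Splitting each point into a mirrored pair then gives a training set.

**Proposition 2.** *If $S$ is settled, then at most $2|S|+4E$ hard-label prototypes teach the concept to 1NN. Moreover, at every point off $\Gamma$, all nearest prototypes have the correct label.*

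### Soft Seeds

It remains to find a small settled set. Fix $\varepsilon=10^{-4}$ and $K=10^5$, and let $P$ be the least power of two with $P\ge (M/\varepsilon)^3$. Let $f_v(r)$ be the number of vertices within distance $r$ of the vertex $v$. A vertex contributes to the seed density only near the scales at which this count doubles.

**Definition 6.** Let $J_v=\{j\in\mathbb Z: f_v(2^jP^3)\ge 2f_v(2^j/P^3)\}$. The **soft seed density** at a point $x$ inside an edge $e$ is

$$\mu(x)=\sum_{v\text{ an end of }e}\ \sum_{j\in J_v}2^{-j}\,\mathbf 1\big[|x-v|\le 2^j\big].$$

Define $\mu^*$ in the same way, with $2^{j+1}$ inside the indicator. The **share** of a loop is $D=\sum_{i=0}^m\mu(x_i)$.

**Lemma 3.** *The density $\mu$ is bounded, and the integral of $\mu^*$ over all edges is $O(n\log^2 n)$.*

The next result is the core of the argument. It says that a loop with a small share cannot drift far.

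**Theorem 4 (Merge or Close).** *Every loop satisfies at least one of the following:*

- **(A)** $\sqrt\Sigma\,D\ge\varepsilon$;
- **(B)** $d\le 70\,\Sigma D+F/80$ *and* $d\le\frac12\min_i r_i$.

### Rounding the Seeds

We now replace the density by finitely many seeds, so that every loop runs between two nearby seeded orbits. We read $1/0$ as $\infty$.

**Lemma 5 (Rounding).** *There is a set of $O(n\log^2 n)$ seeds on the edges, including all contact points, with the following property. Let $S_0$ consist of the vertices and all crossing points within $2M$ steps of a seed. For every loop, there are $a\le 0\le b$ in the closure of $I$ such that $|a|,|b|\le 1/(KD)$ and $x_i(a),x_i(b)\in S_0$ for all $i$.*

In case (A) of Theorem 4, condition (1) allows enough bending to reach one of these two orbits. In case (B), it allows enough bending to cancel the drift. Either way, a chain can be ended within $O(n)$ steps.

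**Proposition 6.** *There is a settled set of size $O(n^2\log^2 n)$.*

**Theorem 7 (Main Theorem).** *Every polygonal concept of size $n\ge 2$, with any number of classes, can be taught to 1NN with $O(n^2\log^2 n)$ hard-label prototypes. The implied constant is absolute.*

Repeating each prototype $k$ times teaches the same concept to SLaPkNN.

### Other Results

The same point set improves the bound of Bishop (2016) for the meshing problem.

**Corollary 8.** *For every plane straight-line graph with $n\ge2$ vertices, there is a set of $O(n^2\log^2 n)$ points, including those vertices, such that each edge of the graph is a union of edges in every Delaunay triangulation of the set.*

### Case Study: Soft Labels for Pinwheels and Stripes

Fix $k$ and put $H=18k^2$. At each point $(z,0)$ with $z=1,\dots,Z$, center a regular $2H$-gon of radius $1/4$. Cut it into $2H$ triangles by its long diagonals, which we place at angles $\pi j/H$. Above this row, put $Z$ disjoint horizontal rectangles, each spanning $[0,N_0]$ with $N_0=Z+1$ and lying between heights $1/2$ and $1$. The rectangles and every second triangle form class 1, and the rest of the plane is class 0. This concept has $Z(2H+5)$ vertices.

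Long parallel edges beside a row of small features are the classical quadratic example in meshing (Edelsbrunner and Tan 1993). The pinwheels make the example work against soft labels as well.

**Theorem 9 (Quadratic Lower Bound).** *For each $k$ there is $c_k>0$ such that, for all large $Z$, teaching this concept to SLaPkNN takes at least $c_kZ^2$ prototypes, even with unrestricted soft labels.*

For every fixed $k$, the worst-case number of prototypes is therefore $n^{2+o(1)}$, with either hard or soft labels.

## Conclusion

We have determined the exponent in the number of examples needed to teach a polygonal concept to a nearest neighbor classifier. The saving comes from sharing the cost of prototype chains among edges, so that no region has to pay for its own spirals. We expect that $O(n^2)$ examples suffice, but we have not proved this. Our result concerns only the size of the training set, and we make no claim about running time or numerical precision. Polyhedral concepts in higher dimensions, and rules in which $k$ grows with $n$, are natural next cases.

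## Appendix

### Proof of Lemma 1

Let $\sigma$ be a piece, $B$ its closed diametral disk, and $T$ a triangle bordering it. Since $S$ contains the contact points, $\sigma$ lies in one corner of $T$. Let this corner have center $v$, length $c$ and angle $\theta$.

The three closed disks centered at the vertices of $T$ and passing through the adjacent contact points are mutually tangent, and they cover $\partial T$. The disk $B$ lies in the one centered at $v$. Hence $B$ meets $\partial T$ only in this corner.

Let the ends of $\sigma$ be at distances $a<b$ from $v$. A point $x\in S$ on the other side of the corner, at distance $r>0$ from $v$, lies outside $B$ exactly when

$$(r-a)(b-r)<r(a+b)(1-\cos\theta).$$

This is clear unless $a<r<b$. In that case the step from $x$ lands inside $\sigma$. Since $a+b\ge\max(g,r)$, condition (1) gives

$$(r-a)(b-r)\le\delta g\le\delta\min(g,r)\frac{a+b}{r}\le r(a+b)\frac{\theta^2}{5}.$$

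Also $\theta^2/5<1-\cos\theta$ on $(0,\pi]$. So $B$ contains no point of $S\cap\partial T$ except the ends of $\sigma$.

Now suppose the lemma fails. Choose a piece $\sigma$ and an offending point $x\in S\cap B$ at the least possible distance from each other. The perpendicular from $\sigma$ to $x$ starts in the interior of $\sigma$. It enters a triangle $T$, because the triangulated region is convex. By the above, $x\notin T$, so the perpendicular leaves $T$ at a point $y\in B\setminus S$. This point is interior to a piece $\sigma'$.

Neither end of $\sigma'$ is interior to $B$, so the chord that $B$ cuts from the line of $\sigma'$ lies in $\sigma'$. That line separates $x$ from the center of $B$. The cap of $B$ containing $x$ therefore lies in the diametral disk of the chord, and hence in that of $\sigma'$. Thus $x$ also offends $\sigma'$, and it is closer to $\sigma'$ than to $\sigma$. This is a contradiction. ∎

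### Proof of Proposition 2

Choose $r_0>0$ smaller than half the least distance between points of $S$. On each edge, add the two points at distance $r_0$ from its ends. Steps from these points land on one another, so the enlarged set is settled and Lemma 1 applies to it.

Replace each non-vertex point $x$ by two nearby locations $x^\pm$ that mirror each other across its edge. If $x$ is at distance $r_0$ from a vertex, put $x^\pm$ on the circle of radius $r_0$ about that vertex. Discard the vertices. For small enough displacements, two facts hold.

- The nearest locations to a vertex are exactly those on its circle of radius $r_0$.
- For consecutive non-vertex points $x,y$ on an edge, the circle through $x^\pm,y^\pm$ is centered on the edge and encloses no location. Indeed, it tends to the diametral circle of $[x,y]$ as the displacements tend to zero.

The vertices and these centers cut each edge into segments. Both ends of each segment have the same pair $x^\pm$ among their nearest locations. By convexity of Voronoi cells, so does the whole segment. Hence no open Voronoi cell meets an edge.

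Label each location by the face of $\Gamma$ containing it. Let $y\notin\Gamma$, and let $X$ be any nearest location. The segment from $X$ to $y$ lies in the open cell of $X$, except possibly for $y$ itself. So it avoids $\Gamma$, and $X$ has the correct label. ∎

### Proof of Lemma 3

The function $f_v$ increases from $1$ to $N$. By telescoping,

$$|J_v|\le\sum_{j\in\mathbb Z}\log_2\frac{f_v(2^jP^3)}{f_v(2^j/P^3)}=6\log_2P\,\log_2N .$$

So $\mu$ is a finite sum of bounded functions. Each term of $\mu^*$ integrates to at most $2$ on an edge. The total integral is at most $24E\log_2P\log_2N=O(n\log^2 n)$. ∎

### Proof of Theorem 4

Assume that $\sqrt\Sigma\,D<\varepsilon$. We prove (B). Let $L=\sum_i\ell_i$. Since $\Sigma\ge L^2/m$, we have $D<\sqrt m/L$.

**Step 1: almost all turning is around one tiny cluster.** Call a vertex *far* if its distance from $x_0$ exceeds $PL$. Call any other vertex $v$ *heavy* if $f_v(4PL)<2f_v(L/P)$, and *light* otherwise. A step has the type of its center.

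Any two heavy vertices are within $\eta=2L/P$ of each other. Otherwise their disks of radius $L/P$ would be disjoint. Both disks lie within $4PL$ of either vertex, so the vertex whose disk holds no more vertices than the other would be light.

If $v$ is light, then $J_v$ contains every $j$ with $L/P\le 2^j\le 4PL$. Suppose the edge through $x_i$ has a light end at distance $t$ from $x_i$. Then $t\le 2PL$, so $\mu(x_i)\ge 1/(2\max(t,L/P))$. Since $D<P/(2L)$, we must have $t>L/P$, and therefore

$$1/t\le 2\mu(x_i). \tag{2}$$

By (2), the light steps have total angle at most $2\sqrt\Sigma\,D<2\varepsilon$. The far steps have total angle at most $1/(P-1)\le\varepsilon$. So the non-heavy steps turn by at most $3\varepsilon$ in total.

The loop leaves a line perpendicularly and returns to it, so it turns by at least $\pi/2$. The heavy steps therefore have total angle at least $1$, and one of them has radius at most $L$. Let $o$ be its center, and let $\rho$ be the greatest distance from $o$ to a point of the loop. Then $\rho\le 2L$.

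**Step 2: the loop is nearly a circle.** Parametrize the loop by arc length as $\gamma(s)$, with unit tangent $\tau$, left normal $\nu$ and direction angle $\alpha$. Put

$$p=(\gamma-o)\cdot\tau,\qquad q=(\gamma-o)\cdot\nu .$$

Then $p'=1+q\alpha'$ and $q'=-p\alpha'$. Also $p(L)=p(0)$ and $d=|q(L)-q(0)|$. On a step with center $v$, we have $p=(v-o)\cdot\tau$. In particular, $|p|\le\eta$ on heavy steps.

A *run* is a maximal sequence of consecutive non-heavy steps, where step $m$ is regarded as followed by step $1$. At both ends of a run, $|p|\le\eta$. Integrating $p'$ forward from the start of a run and backward from its end shows that $|p|\le\eta+3\varepsilon\rho$ everywhere. Integrating over a whole run shows that its length is at most $2\eta$ plus $\rho$ times its total angle. A heavy step has length at most $\pi(\rho+\eta)$.

Adding these lengths gives $L\le 4m\rho+6m\eta$. Since $6m\eta\le L/2$, we obtain

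$$L\le 8m\rho,\qquad m^2\eta\le 16m^3\rho/P\le\varepsilon^2\rho. \tag{3}$$

Hence $|p|\le4\varepsilon\rho$, and the total variation of $q$ is at most $\pi m\eta+12\varepsilon^2\rho\le\varepsilon\rho$. At the point farthest from $o$, we have $p^2+q^2=\rho^2$. After reflecting the plane if necessary, we conclude that

$$0.99\rho\le q\le\rho\ \text{ everywhere},\qquad d\le\varepsilon\rho. \tag{4}$$

**Step 3: edges in a run cannot converge quickly.** Fix a run. If it continues from step $m$ to step $1$, insert the segment from $x_m$ to $x_0$. We call this segment the *jump*. It has length $d$, and its ends count as two crossings.

Put the origin at $o$. Take the horizontal axis along the tangent at the jump, or at the start of the run if there is no jump. Then $|\alpha|\le3\varepsilon$ along the run. The run is a path moving from left to right, apart from the vertical jump, and its heights lie in $[0.9\rho,\rho]$.

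Order its crossings along the run. The *leg* of crossing $j$ is the part of its edge from $x_j$ down to the lower endpoint. Let $t_j$ be the length of the leg. At height $z$, the line of this edge has abscissa

$$X_j(z)=h_j-z\tan\alpha_j,\qquad h_j=p_j/\cos\alpha_j,$$

where $p_j$ and $\alpha_j$ are the values at the crossing. Note that $|h_j|\le5\varepsilon\rho$.

We claim that if $i$ precedes $j$, then

$$X_i(z)\le X_j(z)\quad\text{at every height $z$ that both legs reach.} \tag{5}$$

Let $z_1$ be the smaller of the two crossing heights. By symmetry, assume that it is the height of $x_i$. Edges do not cross, so it is enough to check (5) at $z_1$.

If (5) failed there, the leg of $j$ would slope down to the left, so its edge would not be the vertical edge of the jump. The leg would start below the path and reach the abscissa of $x_i$ above $x_i$. It would therefore meet the path again between $i$ and $j$. The path meets edges only at its crossings and its jump. The edge of $j$ would thus be crossed twice in the same direction, contrary to the definition of a loop. This proves (5).

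Let $\Delta$ be the length of the path from $i$ to $j$, including any jump, and let $t=\min(t_i,t_j)$. Then

$$h_i-h_j\le 4\rho\Delta/t. \tag{6}$$

If $\Delta\ge t/4$, this follows from $|h_i|,|h_j|\le5\varepsilon\rho$. Otherwise both legs cover the heights $[z_1-t/2,z_1]$. By (5), the affine function $X_j-X_i$ is nonnegative there, and it is at most $2\Delta$ at $z_1$. Its slope is therefore at most $4\Delta/t$. Its value at height $0$ is at least $-4\rho\Delta/t$, which is (6).

**Step 4: edges in a run point almost at $o$.** Call a crossing *deep* if its leg reaches height $\eta$, and *shallow* otherwise.

The first and last edges of the run each have a heavy endpoint. So these crossings are deep and satisfy $|X_j(\eta)|\le2\eta$. By (5), the same bound holds at every deep crossing. Deep crossings therefore have $|h_j|\le3\eta$. They also have $t_j\ge0.8\rho$.

A shallow crossing has $t_j\le1.01\rho$, so its lower endpoint is not far. That endpoint is more than $\eta$ from $o$, so it is not heavy either. Hence it is light.

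Give a shallow crossing the weight $\omega_j=1/t_j$, and a deep crossing the weight $0$. By (2), $\omega_j\le2\mu(x_j)$. If $i$ precedes $j$ and at least one of them is shallow, then (6) gives

$$h_i-h_j\le 8\rho\Delta\max(\omega_i,\omega_j). \tag{7}$$

For each non-heavy step $l$, let $w_l$ be the larger weight at its two ends. Put $w_l=0$ for heavy steps. Over the whole loop, $\sum_l w_l\le4D$.

Fix a shallow crossing $j$. Move left to the nearest crossing $j'$ with $\omega_{j'}\le\omega_j$. By (7), $h_j\ge h_{j'}-8\rho\Delta\omega_j$, and every step $l$ passed on the way has $w_l\ge\omega_j$. Repeat from $j'$ until a deep crossing is reached. The weights of the visited crossings never increase, and each step and the jump are passed at most once. This gives a lower bound on $h_j$, and moving right instead gives the corresponding upper bound. Together they read

$$|h_j|\le3\eta+8\rho\Big(\sum_l\ell_l\min(w_l,\omega_j)+d\,\omega_j\Big). \tag{8}$$

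The bound also holds at deep crossings.

**Step 5: the drift.** On a non-heavy step, the tangent is a nonnegative combination of the two end tangents, with coefficients summing to at most $2$. Since $p=(v-o)\cdot\tau$ there, $|p|$ is at most twice its larger end value. By (8), on every step $i$ of the loop,

$$|p|\le6\eta+16\rho\Big(\sum_l\ell_l\min(w_l,w_i)+d\,w_i\Big).$$

For heavy steps this holds because $|p|\le\eta$. Next,

$$\sum_{i,l}\ell_i\ell_l\min(w_i,w_l)\le\sum_{i,l}\frac{\ell_i^2w_l+\ell_l^2w_i}{2}\le4\Sigma D,
\qquad \sum_i\ell_iw_i\le4\sqrt\Sigma\,D\le4\varepsilon .$$

The derivative of $\frac12(p^2+q^2)$ is $p$, and $p(L)=p(0)$. Using (4), we get

$$0.99\rho d\le\tfrac12\big|q(L)^2-q(0)^2\big|\le\int_0^L|p|\le6\eta L+64\rho\Sigma D+64\varepsilon\rho d .$$

Since $L\le8m\rho$, it follows that

$$d\le50m\eta+70\Sigma D. \tag{9}$$

The heavy steps have radius at least $\rho/2$ and total angle at least $1$. By Cauchy–Schwarz, $F\ge\rho/(2m)$. By (3), $50m\eta\le100\varepsilon^2F\le F/80$. This proves the first part of (B).

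For the second part, heavy and far steps have $r_i\ge\rho/2$, while $d\le\varepsilon\rho$. For a light step, (2) and (9) give

$$d/r_i\le2Dd\le200m^{3/2}/P+140\varepsilon^2\le1/2 .$$

This proves (B). ∎

### Proof of Lemma 5

For a loop with $D>0$, let $s$ be the power of two with $1/(2KD)<s\le1/(KD)$. For each of the intervals $U=[0,s]$ and $U=[-s,0]$ that lies in $I$, form the *tube*

$$\{x_i(u):0\le i\le m,\ u\in U\}.$$

We call $s$ its width, and the set of points with a fixed $i$ a cross-section.

Each nonzero term $2^{-j}$ of $\mu(x_i)$ is at most $D$, so $s\le2^j$. Hence $\mu^*\ge\mu(x_i)$ throughout cross-section $i$. Each edge holds at most three cross-sections of a tube. Every tube therefore has $\mu^*$-mass at least $sD/3\ge1/(6K)$.

Repeatedly select a tube of least width among those disjoint from all tubes already selected. A least width exists because the widths are powers of two and $\mu$ is bounded. By Lemma 3, the process stops after $O(n\log^2n)$ selections. Every tube then meets a selected tube of no greater width. The seeds are the contact points and the two ends of the first cross-section of each selected tube.

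Given a loop, we find $b$. The argument for $a$ is the same.

Suppose first that $D>0$ and $[0,s]\subset I$. Some cross-section of this tube meets a selected cross-section that is no longer than it. It therefore contains an end of the selected one, say $x_i(b)$ with $0\le b\le s$. This point is within $M$ steps of a seed. So all the points $x_j(b)$ are within $2M$ steps of that seed.

Otherwise, let $b$ be the right endpoint of $I$, so that $b\le1/(KD)$. If some radius vanishes at $b$, then that step collapses to a vertex. The same then holds for the adjacent steps, since a corner contains no vertex but its center. So every $x_j(b)$ is this vertex. If no radius vanishes, then some step at $b$ joins two contact points. Every $x_j(b)$ is then reached from a contact point in at most $M$ ordinary steps. In both cases, all the $x_j(b)$ lie in $S_0$. ∎

### Proof of Proposition 6

Start with the set $S_0$ of Lemma 5, which has $O(n^2\log^2n)$ points. At most two steps per seed lead out of $S_0$. We settle each of them by adding at most $M$ points, in such a way that all steps leaving the new points are settled too. Adding points unsettles nothing, so these repairs can be made independently.

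Follow the orbit that begins with the given step. Within $M$ steps, it either stops or completes a loop $x_0,\dots,x_m$. If it stops, add all its crossing points. Otherwise add its crossing points up to and including $x_0$.

Take $a$ and $b$ from Lemma 5, and put $s=1/(KD)$. If $a=0$ or $b=0$, then the loop lies in $S_0$ and we are done. Otherwise we continue with points $x_i(u_i)$, for a monotone sequence $0=u_0,u_1,\dots$ in $[a,b]$. We stop as soon as $u_i\in\{a,b\}$, since we have then reached $S_0$.

Consider a step through corner $i$ that leaves $x_{i-1}(u_{i-1})$ or $x_i(u_i)$. It lands within $|u_i-u_{i-1}|$ of the other point. If it does not land in the set, it lands in a piece of length at most $b-a\le2s$. Both steps are therefore settled provided that

$$|u_i-u_{i-1}|\le\frac{\theta_i^2}{5}\max\Big(\frac{r^2}{2s},\,r\Big), \tag{10}$$

where $r$ is the smaller of their two radii.

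*Case (A).* Here $\Sigma\ge\varepsilon^2K^2s^2=100s^2$. Each radius increases in one of the two directions of $u$. Choose a direction for which the steps with increasing radii contribute at least $\Sigma/2$ to $\Sigma$, and shift only at those steps. Condition (10) permits a shift of $\ell_i^2/(10s)$ at each of them. The total permitted shift is at least $\Sigma/(20s)\ge s$, so we can reach $a$ or $b$.

*Case (B).* There is $u^*$ with $|u^*|=d$ and $x_m(u^*)=x_0$. For $u$ between $0$ and $u^*$, the $i$th radius is at least $r_i/2$. So (10) permits a shift of $(\ell_i^2/s+\ell_i\theta_i)/80$ at step $i$. The total permitted shift is

$$\frac{K\Sigma D+F}{80}\ge d .$$

Move toward $u^*$. Either we meet $a$ or $b$, or we reach $u^*$ and keep this value. In the latter case the chain ends at $x_m(u^*)=x_0$, which is already in the set. ∎

### Proofs of Theorem 7 and Corollary 8

Theorem 7 follows from Propositions 2 and 6. For Corollary 8, take the set of Proposition 6. By Lemma 1, each piece has a closed diametral disk containing no other point of the set. Each piece therefore belongs to every Delaunay triangulation. ∎

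### Proof of Theorem 9

Suppose that a list of prototypes teaches the concept. Let $R(x)$ be the distance from $x$ to its $k$th nearest prototype. This function is $1$-Lipschitz, and fewer than $k$ prototypes are strictly closer to $x$ than $R(x)$.

**Step 1: straight boundaries need mirrored pairs.** Let $\sigma$ be a segment separating the two classes. We claim that each $x\in\sigma$ has two distinct prototype locations within distance $R(x)$ that mirror each other across the line of $\sigma$.

The points with this property form a closed set. So we may assume that $x$ is interior to $\sigma$, is not a location, and lies on no bisector of two locations other than the line of $\sigma$.

If the claim fails at $x$, then the distinct locations within $R(x)$ have distinct distances from $x$. The $k$ nearest prototypes are then constant near $x$. The difference of the two class scores at a nearby point $y$ is $\sum_j c_j/|y-X_j|$, summed over distinct locations. It has opposite signs on the two sides of $\sigma$, so it vanishes on $\sigma$ near $x$.

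In a coordinate $t$ along $\sigma$, the terms are $c_j\big((t-a_j)^2+b_j^2\big)^{-1/2}$. The pairs $(a_j,|b_j|)$ are distinct because no two of these locations mirror each other. Under analytic continuation toward $a_j+\mathrm i|b_j|$, only term $j$ can become unbounded. So every $c_j$ is zero, which contradicts the change of sign.

**Step 2: pinwheels force nearby prototypes.** Let $C_z$ be the circle of radius $R_z=R((z,0))$ about $(z,0)$, and put

$$\xi_z=z+\tfrac12+\tfrac12\big(R_z^2-R_{z+1}^2\big).$$

A point of $C_z$ with abscissa greater than $\xi_z$ is strictly inside $C_{z+1}$. A point of $C_z$ with abscissa less than $\xi_{z-1}$ is strictly inside $C_{z-1}$. So for $1<z<Z$, all but at most $2k$ locations on $C_z$ have abscissas in $[\xi_{z-1},\xi_z]$. We claim that

$$\xi_z-\xi_{z-1}>R_z/H^2. \tag{11}$$

Suppose not. Since $|\arccos y-\arccos y'|\le\pi\sqrt{|y-y'|/2}$, the polar angles of the locations on $C_z$ are then covered by $2k+2$ arcs, each shorter than $\pi/H$. Sums of two such angles are covered by $(2k+2)^2$ arcs, each shorter than $2\pi/H$.

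A pair mirrored across the diagonal at angle $\pi j/H$ has angle sum $2\pi j/H$ modulo $2\pi$. Pairs on $C_z$ therefore serve at most $(2k+2)^2\le16k^2$ diagonals. Pairs strictly inside $C_z$ serve at most $k^2$ more. There are $H=18k^2$ diagonals, so this contradicts Step 1 and proves (11).

Put $W=3H^2$, and let $1\le a\le Z-W-1$. The Lipschitz property gives $|\xi_z-z-\frac12|\le\frac12(R_z+R_{z+1})$. Summing (11) over $z=a+1,\dots,a+W$ yields

$$3(R_a-W)<\xi_{a+W}-\xi_a\le W+2(R_a+W+1).$$

Hence $R_a<6W+2$.

**Step 3: counting.** Apply Step 1 at the point with abscissa $a$ on each of the $2Z$ horizontal edges of the rectangles. This gives $2Z$ distinct vertical pairs of locations, all within $6W+4$ of $(a,0)$.

Fewer than $k$ locations lie on the open segment between the two members of a pair, since they would be strictly closer to the point in question. So each location belongs to at most $2k$ of these pairs. There are therefore at least $2Z/k$ locations within $6W+4$ of $(a,0)$.

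Taking values of $a$ spaced $12W+9$ apart gives $\Omega(Z/W)$ disjoint disks of this kind. The total number of prototypes is $\Omega(Z^2/(kW))$, as required. ∎

## References

Anthony, M. 2026. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.

Bishop, C. J. 2016. Nonobtuse triangulations of PSLGs. *Discrete & Computational Geometry* 56: 43–92.

DiCicco, M.; Podolskii, V.; and Reichman, D. 2024. Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740.

Edelsbrunner, H.; and Tan, T. S. 1993. An upper bound for conforming Delaunay triangulations. *Discrete & Computational Geometry* 10: 197–213.

Hajnal, P.; Liu, Z.; and Turán, G. 2020. Nearest neighbor representations of Boolean functions. arXiv:2004.01741.

Heath, D.; and Kasif, S. 1993. The complexity of finding minimal Voronoi covers with applications to machine learning. *Computational Geometry* 3: 289–305.

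Salzberg, S.; Delcher, A. L.; Heath, D.; and Kasif, S. 1995. Best-case results for nearest-neighbor learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 17(6): 599–608.

Sucholutsky, I.; and Schonlau, M. 2021. 'Less than one'-shot learning: Learning N classes from M<N samples. *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:2009.08449.
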